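# Existence of ε-Henig Saddle Points for Compact Nonconvex Problems and the Hilbert Geometry of the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when ε-Henig saddle points exist without convexity. The cones are pointed, convex, vectorially closed, and algebraically solid, the ordering cone $C$ has a base, and ε lies in its algebraic interior. We consider feasible problems with compact image whose maps are single-valued, or set-valued with restricted values at feasible points. First, we prove that all such problems with $m$ inequality constraints have an ε-Henig saddle point if and only if $m$ is smaller than an order invariant $b(C)$. The same threshold governs ε-duality. Next, we identify $b(C)-1$ with the large-scale rank of Hilbert's metric on $C$. In particular, existence is guaranteed for two constraints exactly when this metric is not Gromov hyperbolic. Finally, existence is guaranteed for every constraint cone if the completion of the objective space in its order-unit norm is not superreflexive.

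## 1. Introduction

Saddle point theorems for Lagrangians with linear operator multipliers are usually proved by separating convex sets. Vályi [1] obtained approximate saddle point theorems for vector problems, Li [2] treated subconvexlike set-valued maps, and Adán and Novo [3] treated convexlike problems in linear spaces. Building on [4], Zhou [5] introduced ε-Henig saddle points in linear spaces. He proved existence and strong duality theorems under generalized cone subconvexlikeness and a constraint qualification.

For nonconvex problems, the usual remedy is to change the Lagrangian. Huang and Yang [6] used nonlinear Lagrangians, and García-Castaño and Melguizo-Padial [7] used convex processes as multipliers. Brun et al. [8] kept linear multipliers and studied the bounds that they give for multiobjective integer programs.

However, the characterization of saddle points in [5, Proposition 11] suggests that the Lagrangian need not always be changed. Its slackness condition is
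$$-\bar T\bar z\in C\setminus(\epsilon+C\setminus\{0\}).$$
For a scalar objective, this makes $\bar T\bar z$ small. For a vector objective, it allows $-\bar T\bar z$ to be arbitrarily large near the boundary of $C$. We therefore ask: *how many constraints can an ordering cone accommodate before ε-Henig saddle points cease to exist automatically?* We know of no earlier treatment of this question.

We answer it for interior ε and the compact problems of Definition 6. The number is $k-1$ for polyhedral cones in $\mathbb R^k$ and for the cone of positive semidefinite $k\times k$ matrices. It is $1$ for Lorentz cones, even in infinite dimension. In general, it is the large-scale rank of the Hilbert geometry of the cone.

Section 2 fixes the notation and defines the breadth $b(C)$. Section 3 contains the existence theorems, and Section 4 gives their counterpart for duality. In Section 5, we compute the breadth and relate it to Hilbert's metric and to superreflexivity.

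## 2. Preliminaries

Throughout, $Y$ and $Z$ are real linear spaces ordered by nontrivial pointed convex cones $C$ and $D$. Both cones are vectorially closed and have nonempty algebraic interiors. We fix $\epsilon\in\operatorname{cor}C$ and $d\in\operatorname{cor}D$. The cones of positive linear functionals are $C^+$ and $D^+$, and $L^+(Z,Y)$ is the set of linear operators $T$ with $T(D)\subseteq C$.

Vectorial closedness implies that $y\in C$ whenever $y+t\epsilon\in C$ for all $t>0$. Thus $Y$ is an order-unit space with norm
$$\|y\|=\inf\{t>0\mid -t\epsilon\le y\le t\epsilon\}.$$
We use the following standard facts [9]. The cone $C$ is closed and its interior is $\operatorname{cor}C$. Each $f\in C^+$ is continuous, with norm $f(\epsilon)$. Moreover, $y\not\le y'$ if and only if $f(y)>f(y')$ for some $f\in C^+$. The same facts hold in $Z$ with unit $d$, and changing $d$ gives an equivalent norm. Topological terms refer to these norms. On $\mathbb R^m$, $|\cdot|$ is the maximum norm.

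**Definition 1** (see [4, 5]). A convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}B$ and $0\notin B+V$ for some balanced, absorbent, convex set $V$. For each such $V$, put $C_V(B)=\operatorname{cone}(B+V)$.

We assume that $C$ has a base $B$.

**Definition 2** (see [4, 5]). Let $\bar y\in K\subseteq Y$. We write $\bar y\in\epsilon\text{-}H_{\min}(K,B)$ if
$$\operatorname{cone}(K-\bar y+\epsilon)\cap(-C_V(B))=\{0\}$$
for some $V$ as in Definition 1. We write $\bar y\in\epsilon\text{-}H_{\max}(K,B)$ if $-\bar y\in\epsilon\text{-}H_{\min}(-K,B)$.

Since $C\subseteq C_V(B)$, for every $y\in K$ we have
$$\begin{aligned}\bar y\in\epsilon\text{-}H_{\min}(K,B)&\ \Longrightarrow\ y\not\le\bar y-2\epsilon,\\ \bar y\in\epsilon\text{-}H_{\max}(K,B)&\ \Longrightarrow\ \bar y+2\epsilon\not\le y.\end{aligned}\tag{1}$$

**Lemma 3.** *Let $\emptyset\ne K\subseteq Y$ and $R,\theta>0$. Suppose that $-R\epsilon\le y$ and $y\not\le\theta\epsilon$ for every $y\in K$. Then $\operatorname{cone}K\cap(-C_V(B))=\{0\}$ for some $V$ as in Definition 1.*

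*Proof.* Take $V_0$ as in Definition 1. The convex set $B+V_0$ has nonempty algebraic interior and omits $0$, so some linear $\varphi\ne0$ is nonnegative on it. Since $\varphi$ takes a negative value on $V_0$, we have $\beta:=\inf_B\varphi>0$. Hence $\varphi\in C^+$, and we may assume that $\varphi(\epsilon)=1$.

Let $V$ be the closed ball about $0$ of radius $\delta=\min\{\beta/2,\theta\beta/(2R)\}$. Then $\varphi\ge\beta/2$ on $B+V$, so $0\notin B+V$. If the conclusion fails, some $y\in K$ equals $-t(b+v)$ with $t>0$, $b\in B$, and $v\in V$. Applying $\varphi$ gives $t\le2R/\beta$. Therefore $y\le-tv\le t\delta\epsilon\le\theta\epsilon$, a contradiction. □

The next definition is a quantitative version of the lattice-theoretic notion of breadth.

**Definition 4.** Let $\kappa\ge1$. Elements $c_1,\dots,c_n\in C$ are *$\kappa$-independent* if
$$c_i\not\le\kappa\sum_{j\ne i}c_j\qquad(i=1,\dots,n).$$
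The *breadth* $b(C)$ is the supremum of those $n$ for which $C$ contains $n$ $\kappa$-independent elements for every $\kappa\ge1$.

Independence passes to subfamilies. It is an open condition, so the elements can be moved into $\operatorname{cor}C$. It is equivalent to the existence of $f_1,\dots,f_n\in C^+$ with
$$f_i(c_i)=1,\qquad\sum_{j\ne i}f_i(c_j)<1/\kappa.\tag{2}$$
The breadth depends on neither $\epsilon$ nor $B$.

## 3. ε-Henig Saddle Points

Let $A$ be a nonempty subset of a real linear space, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. Consider
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to}\quad x\in S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}.$$
Its Lagrangian is $L(x,T)=F(x)+T(G(x))$, where $T\in L^+(Z,Y)$. Write $L(A,T)=\bigcup_{x\in A}L(x,T)$.

**Definition 5** (see [5]). A pair $(\bar x,\bar y)$ is an *ε-Henig properly efficient element* of (VP) if $\bar x\in S$ and $\bar y\in F(\bar x)\cap\epsilon\text{-}H_{\min}(F(S),B)$. A pair $(\bar x,\bar T)\in A\times L^+(Z,Y)$ is an *ε-Henig saddle point* if
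$$L(\bar x,\bar T)\cap\epsilon\text{-}H_{\min}(L(A,\bar T),B)\cap\epsilon\text{-}H_{\max}\Big(\bigcup_{T\in L^+(Z,Y)}L(\bar x,T),B\Big)\ne\emptyset.$$

**Definition 6.** The problem (VP) is *admissible* if

(a) $S\ne\emptyset$ and the image $\Omega=\bigcup_{x\in A}F(x)\times G(x)$ is compact;

(b) $G(x)\subseteq-D$ for all $x\in S$, and $\rho:=\sup_{x\in S}\operatorname{diam}F(x)<1$.

**Remark 7.** Condition (b) is automatic for single-valued maps. Thus every feasible problem with continuous single-valued data on a compact set is admissible. For set-valued maps, some such restriction is needed for every cone. Indeed, if $A=\{x\}$, there is no saddle point when $G(x)=\{-d,d\}$, because saddle points satisfy $G(\bar x)\subseteq-D$ [5, Proposition 11]. There is also none when $G(x)=\{0\}$ and $F(x)=\{0,t\epsilon\}$ with $t>1$.

We first reduce the existence question to a condition on the two cones.

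**Proposition 8.** *The following statements are equivalent.*

*(i) Every admissible problem has an ε-Henig properly efficient element $(\bar x,\bar y)$ and a multiplier $\bar T$ such that $(\bar x,\bar T)$ is an ε-Henig saddle point.*

*(ii) Every single-valued problem with $A$ finite and $G(A)\cap(-\operatorname{cor}D)\ne\emptyset$ has an ε-Henig saddle point.*

*(iii) For every finite set $N\subseteq Z\setminus(-D)$, there is $T\in L^+(Z,Y)$ such that*
$$\epsilon\not\le Td,\qquad Tz\not\le\epsilon\quad(z\in N).\tag{3}$$

*Proof.* Clearly, (i) implies (ii).

(ii) ⇒ (iii). Choose $s>0$ such that $z-sd\notin-D$ for all $z\in N$. Consider the problem
$$A=\{0\}\cup N,\quad G(x)=x-sd,\quad F(0)=0,\quad F(z)=-(2+2/s)\epsilon\ \ (z\in N).\tag{4}$$
By (ii), it has a saddle point $(\bar x,T)$. If $\bar x\ne0$, take $g\in D^+$ with $g(G(\bar x))=1$ and put $T'=T+2g(\cdot)\epsilon$. Then $L(\bar x,T')=L(\bar x,T)+2\epsilon$, contrary to (1). Hence $\bar x=0$.

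We have $L(0,0)-L(0,T)=sTd$, so (1) gives $2\epsilon\not\le sTd$. For $z\in N$,
$$L(z,T)-L(0,T)=Tz-(2+2/s)\epsilon,$$
so (1) gives $Tz\not\le(2/s)\epsilon$. Thus $(s/2)T$ satisfies (3).

(iii) ⇒ (i). Let (VP) be admissible. Choose $R>0$ with $\|y\|,\|z\|\le R$ for all $(y,z)\in\Omega$, and put $\eta=(1-\rho)/4$. The set $F(S)$ is compact, being the projection of $\Omega\cap(Y\times(-D))$. The set
$$Q=\{z\mid(y,z)\in\Omega\text{ for some }y\text{ with }\operatorname{dist}(y,F(S))\ge\eta\}$$
is compact and disjoint from $-D$. Each $z\in Q$ lies in an open set $z-sd+\operatorname{cor}D$ with $s>0$ and $z-sd\notin-D$. Hence $Q\subseteq N+D$ for a finite set $N\subseteq Z\setminus(-D)$.

Apply (iii) to $\frac{\eta}{2R^2}N$, obtaining $T_0$, and put $\bar T=(\eta/R)T_0$. Since $\epsilon\not\le T_0d$, there is $f\in C^+$ with $f(T_0d)<f(\epsilon)=1$. By positivity of $\bar T$,
$$\bar Tz\not\le2R\epsilon\quad(z\in Q),\qquad|f(\bar Tz)|\le\eta\quad(\|z\|\le R).\tag{5}$$
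Let $\bar y$ minimize $f$ on $F(S)$. Choose $\bar x\in S$ with $\bar y\in F(\bar x)$, and choose $\bar z\in G(\bar x)\subseteq-D$. We claim that
$$y+\bar Tz-\bar y+\epsilon\not\le\epsilon/4\qquad\text{for all }(y,z)\in\Omega.\tag{6}$$
Otherwise, $y+\bar Tz-\bar y\le-3\epsilon/4$ for some $(y,z)\in\Omega$. Then $\bar Tz\le2R\epsilon$, so $z\notin Q$ and $\operatorname{dist}(y,F(S))<\eta$. By (5), $f(y+\bar Tz-\bar y)>-2\eta\ge-1/2$, a contradiction.

By (6), Lemma 3 applies to
$$K_1=L(A,\bar T)-\bar y+\epsilon+C.\tag{7}$$
Since $\bar T(-D)\subseteq-C$, this set contains both $F(S)-\bar y+\epsilon$ and $L(A,\bar T)-\bar y-\bar T\bar z+\epsilon$. Therefore $(\bar x,\bar y)$ is ε-Henig properly efficient, and $\bar y+\bar T\bar z\in\epsilon\text{-}H_{\min}(L(A,\bar T),B)$.

Finally, put
$$K_2=\bar y+\bar T\bar z+\epsilon-F(\bar x)+C.$$
This set is bounded below, and $f\ge1-\rho-\eta=3\eta$ on it. Thus Lemma 3 applies with $\theta=\eta$. Since $G(\bar x)\subseteq-D$, the set $K_2$ contains $\bar y+\bar T\bar z+\epsilon-L(\bar x,T)$ for every $T\in L^+(Z,Y)$. This proves the required maximality of $\bar y+\bar T\bar z$. □

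When these statements hold, we say that $(C,D)$ has the *saddle point property*. Our main result decides this property for finitely many inequality constraints.

**Theorem 9.** *Let $m\ge1$. The pair $(C,\mathbb R^m_+)$ has the saddle point property if and only if $m<b(C)$. If $m\ge b(C)$, some single-valued problem with $m+1$ points, one of them strictly feasible, has no ε-Henig saddle point.*

*Proof.* Let $e_1,\dots,e_m$ be the standard basis, and take $d=\sum_ie_i$.

*Necessity.* Given $\kappa\ge1$, put
$$N_\kappa=\Big\{\kappa^{-2}\Big(e_i-\kappa\sum_{j\ne i}e_j\Big)\ \Big|\ 1\le i\le m\Big\}.$$
Suppose that $T\in L^+(Z,Y)$ satisfies (3) for $N_\kappa$. Set $c_0=\kappa\epsilon$ and $c_i=Te_i$. The $m+1$ relations in (3) say precisely that $c_0,\dots,c_m$ are $\kappa$-independent. Hence the saddle point property implies $b(C)\ge m+1$.

If $b(C)\le m$, then (3) has no solution for some $N_\kappa$. The corresponding problem (4) has $m+1$ points and no saddle point.

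*Sufficiency.* Let $N\subseteq\mathbb R^m\setminus(-\mathbb R^m_+)$ be finite. Choose $r\ge1$ such that $|z|\le r$ and $\max_iz_i\ge1/r$ for all $z\in N$. Put $\kappa=2r^2$, and take $c_0,\dots,c_m$ and $f_0,\dots,f_m$ as in (2). Relabel them so that
$$\mu:=f_0(\epsilon)=\max_if_i(\epsilon).$$
Define $Tz=2r\mu\sum_{j=1}^mz_jc_j$. Then $T$ is positive and
$$f_0(Td)<2r\mu/\kappa\le f_0(\epsilon).$$
For $z\in N$, choose $i$ with $z_i\ge1/r$. Then
$$f_i(Tz)>2r\mu\Big(\frac1r-\frac r\kappa\Big)=\mu\ge f_i(\epsilon).$$
Thus (3) holds, and Proposition 8 applies. □

**Corollary 10.** *The pair $(C,D)$ has the saddle point property for every $(Z,D)$ as in Section 2 if and only if $b(C)=\infty$.*

*Proof.* Necessity follows from Theorem 9. Conversely, let $N=\{z^1,\dots,z^m\}\subseteq Z\setminus(-D)$. Choose $g_i\in D^+$ with $g_i(d)=1$ and $g_i(z^i)>0$, and put $g=(g_1,\dots,g_m)$. By Theorem 9, some positive $T:\mathbb R^m\to Y$ satisfies (3) for $g(N)$ and the unit $g(d)$. Then $T\circ g$ satisfies (3) for $N$. □

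**Remark 11.** Theorem 16 of [5] supplies a multiplier for a prescribed solution. Theorem 9 supplies one for *some* solution of an admissible problem, with no convexity, no constraint qualification, and no hypothesis $0\in G(\bar x)$. That solution has tolerance $\epsilon$, whereas [5, Theorem 13] guarantees only $\epsilon-\bar T\bar z$ for a general saddle point. When $C$ is an orthant, our multiplier amounts to the familiar device of treating constraints as objectives [10].

There is no analogue for zero tolerance. Let $A=\{-1,1\}$, $G(x)=x$, $F(-1)=0$, and $F(1)\in-C\setminus\{0\}$. Exact maximality forces $\bar x=-1$ and $\bar T=0$, and then minimality fails.

## 4. ε-Duality

Following [5], put $\Phi(T)=\epsilon\text{-}H_{\min}(L(A,T),B)$ and consider
$$\text{(VD)}\qquad\max W,\qquad W=\bigcup_{T\in L^+(Z,Y)}\Phi(T).$$
A point $\bar y\in W$ is *ε-efficient* for (VD) if $(W-\bar y-\epsilon)\cap(C\setminus\{0\})=\emptyset$.

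The strong duality theorem of [5] assumes that $0\in G(\bar x)$. In an admissible problem, this can be arranged by adjoining $0$ to $G(x)$ for each $x\in S$. Doing so preserves $S$ and admissibility.

**Theorem 12** (ε-strong duality). *The pair $(C,D)$ has the saddle point property if and only if every admissible problem with $0\in G(x)$ for all $x\in S$ has an ε-Henig properly efficient element $(\bar x,\bar y)$ such that $\bar y$ is ε-efficient for (VD). For $D=\mathbb R^m_+$, this holds exactly when $m<b(C)$.*

*Proof. Necessity.* Take $\bar x,\bar y,\bar T$ from the proof of Proposition 8. Since $0\in G(\bar x)$, we have $\bar y\in L(A,T)$ for every $T$. Lemma 3 applied to (7) gives $\bar y\in\Phi(\bar T)$. If $y\in\Phi(T)$ for some $T$, Definition 2 gives $\bar y-y+\epsilon\notin-C\setminus\{0\}$. Hence $\bar y$ is ε-efficient for (VD).

*Sufficiency.* Given a finite set $N\subseteq Z\setminus(-D)$, let $A=\{0\}\cup N$ and put
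$$F(0)=\{0\},\quad G(0)=\{0,-d\},\qquad F(z)=\{-4\epsilon\},\quad G(z)=\{z\}\quad(z\in N).$$
The only feasible value is $0$, so $0\in\Phi(T)$ for some $T$. By (1), $2\epsilon\not\le Td$ and $Tz\not\le2\epsilon$ for $z\in N$. Thus $T/2$ satisfies (3). □

## 5. The Breadth of the Ordering Cone

A *face* of $C$ is a convex subcone $E$ such that $0\le y\le y'\in E$ implies $y\in E$. The next proposition does not use the base and holds in every order-unit space.

**Proposition 13.**

*(i) If $C$ has faces $\{0\}\ne E_1\subsetneq\dots\subsetneq E_n$, then $b(C)\ge n$.*

*(ii) $b(C)\le\dim Y$.*

*(iii) If a polynomial $P$ of degree $k$ vanishes on $\partial C$ and nowhere on $\operatorname{cor}C$, then $b(C)\le k$.*

*Proof.* (i) Put $E_0=\{0\}$ and choose $u_i\in E_i\setminus E_{i-1}$. Suppose that $c_1,\dots,c_{i-1}\in E_{i-1}$ are $\kappa$-independent, and adjoin $c_i=tu_i$. For small $t>0$, the first $i-1$ relations persist because $C$ is closed. The last relation holds because $u_i\notin E_{i-1}$. Induction proves (i).

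(ii) By (2), the matrix $(f_i(c_j))$ is strictly diagonally dominant, hence invertible.

(iii) Let $n\le b(C)$. For each integer $\kappa\ge1$, take $\kappa$-independent $c_1,\dots,c_n\in\operatorname{cor}C$. Let $P_\kappa$ be the nonzero polynomial $w\mapsto P(\sum_jw_jc_j)$, scaled so that its coefficient vector has norm one. A subsequence converges to a nonzero polynomial $P_\infty$ of degree at most $k$.

Let $w\in[0,1]^n$ with $w_i=0$. Then $\sum_jw_jc_j\in C$, whereas $\sum_jw_jc_j-c_i/\kappa\notin C$ by (2). Hence $P_\kappa$ has a zero within $1/\kappa$ of $w$, and $P_\infty(w)=0$. Thus $w_1\cdots w_n$ divides $P_\infty$, so $n\le k$. □

**Example 14.** Proposition 13 and Theorem 9 give the following values. The upper bounds come from the dimension, the determinant, and the polynomial $t^2-\|u\|_H^2$, respectively. The lower bounds come from chains of faces.

| Ordering cone | $b(C)$ | Existence guaranteed exactly for |
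|---|---|---|
| Polyhedral cone in $\mathbb R^k$ | $k$ | $m\le k-1$ |
| Positive semidefinite $k\times k$ matrices | $k$ | $m\le k-1$ |
| Lorentz cone over a Hilbert space $H\ne\{0\}$ | $2$ | $m=1$ |

Chains of faces do not determine the breadth. Let $k\ge3$. Among convex bodies in $\mathbb R^{k-1}$, those whose cones have $k$ $\kappa$-independent elements form an open set in the Hausdorff metric. This set contains all polytopes, so it is dense. Hence a typical cone, in the sense of Baire, has breadth $k$. Yet a typical body is strictly convex [11], so its cone has no chain of three nonzero faces.

The breadth is instead determined by a metric. For $x,y\in\operatorname{cor}C$, put
$$M(x/y)=\min\{t>0\mid x\le ty\}=\sup_{f\in C^+\setminus\{0\}}\frac{f(x)}{f(y)},\qquad h(x,y)=\log\big(M(x/y)M(y/x)\big).$$
Hilbert's projective metric $h$ is a continuous pseudometric. It is unchanged by positive rescaling of either argument and is additive along segments [12].

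**Definition 15.** The *large-scale rank* of $h$ is the supremum of the integers $m\ge0$ with the following property. There is $\lambda\ge1$ such that, for every $k$, one can find points $x_v\in\operatorname{cor}C$, $v\in\{0,\dots,k\}^m$, with
$$\lambda^{-1}|v-w|-\lambda\le h(x_v,x_w)\le\lambda|v-w|+\lambda.\tag{8}$$
The metric is *Gromov hyperbolic* if there is $\delta\ge0$ such that, for all $x,y,z,w\in\operatorname{cor}C$,
$$h(x,y)+h(z,w)\le\max\{h(x,z)+h(y,w),\ h(y,z)+h(x,w)\}+2\delta.\tag{9}$$

We need Lebesgue's covering theorem [13]: if no member of a finite open cover of an $(m+1)$-dimensional box meets two opposite facets, then $m+2$ members have a common point.

**Theorem 16.**

*(i) The large-scale rank of $h$ is $b(C)-1$.*

*(ii) The metric $h$ is Gromov hyperbolic if and only if $b(C)\le2$.*

*Proof.* (i) Fix $m\ge1$. Suppose first that $b(C)\ge m+1$. Take $e^k$-independent $c_0,\dots,c_m\in\operatorname{cor}C$, and put $x_v=\sum_{i=0}^me^{v_i}c_i$, where $v_0=0$. By (2), $e^{v_i}\le f_i(x_v)\le2e^{v_i}$. Hence
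$$\tfrac12\max_ie^{v_i-w_i}\le M(x_v/x_w)\le\max_ie^{v_i-w_i}.$$
Writing $\omega(v)=\max_{0\le i\le m}v_i-\min_{0\le i\le m}v_i$, we obtain
$$\omega(v-w)-\log4\le h(x_v,x_w)\le\omega(v-w).\tag{10}$$
Since $|v|\le\omega(v)\le2|v|$, (8) holds with $\lambda=2$.

Conversely, suppose that (8) can be satisfied for every $k$. Fix an integer $n>2\lambda^2$ and put $\Gamma=\{0,\dots,n\}^m$. From a configuration on $\{0,\dots,nk\}^m$, select the points $x_v^k:=x_{kv}$, $v\in\Gamma$. Rescale them so that $M(x_v^k/x_0^k)=1$. Submultiplicativity of $M$ then gives $M(x_v^k/x_w^k)\ge1$ for all $v,w$. Consequently,
$$|\log f(x_v^k)-\log f(x_w^k)|\le h(x_v^k,x_w^k)\qquad(f\in C^+\setminus\{0\}).\tag{11}$$

For each $\alpha=(v,w)\in\Gamma^2$, choose $f_\alpha^k\in C^+$ with
$$f_\alpha^k(x_0^k)=1,\qquad f_\alpha^k(x_v^k)/f_\alpha^k(x_w^k)\ge\tfrac12M(x_v^k/x_w^k).$$
By (8) and (11), along a subsequence all the limits
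$$a_\alpha(u)=\lim_kk^{-1}\log f_\alpha^k(x_u^k)\qquad(u\in\Gamma)$$
exist, and each $a_\alpha$ is $\lambda$-Lipschitz. For $\alpha=(v,w)$ and $\beta=(w,v)$, the lower bound in (8) gives
$$\big(a_\alpha(v)-a_\alpha(w)\big)-\big(a_\beta(v)-a_\beta(w)\big)\ge|v-w|/\lambda.\tag{12}$$

Define a continuous piecewise affine map $\Psi:[0,n]^m\times[0,\lambda n+1]\to\mathbb R^{\Gamma^2}$ by
$$\Psi_\alpha(s,t)=t+\max_{u\in\Gamma}\big(a_\alpha(u)-\lambda|s-u|\big).$$
The maximum is a $\lambda$-Lipschitz function of $s$ that extends $a_\alpha$.

Opposite facets of the box have disjoint images. In the last coordinate, this follows from $\Psi_\alpha(s,\lambda n+1)-\Psi_\alpha(s',0)\ge1$. If instead $s_i=0$ and $s_i'=n$, choose $v,w\in\Gamma$ within $1/2$ of $s,s'$, respectively. Then $|v-w|=n$. By (12), two coordinates of $\Psi(s,t)-\Psi(s',t')$ differ by at least $n/\lambda-2\lambda>0$.

The image of $\Psi$ is a finite union of polytopes. If all had dimension at most $m$, the image would have arbitrarily fine finite open covers of multiplicity at most $m+1$. Their preimages would contradict Lebesgue's theorem. Hence one polytope has dimension $m+1$, and its projection onto some coordinates $\alpha_0,\dots,\alpha_m$ has an interior point $(r_0,\dots,r_m)$. For small $\gamma>0$, there are therefore points $(s^j,t^j)$ with
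$$\Psi_{\alpha_i}(s^j,t^j)=r_i+\gamma\delta_{ij}\qquad(0\le i,j\le m),$$
where $\delta_{ij}$ is the Kronecker symbol. Put
$$c_j^k=\sum_{u\in\Gamma}\exp\big(k(t^j-\lambda|s^j-u|)\big)\,x_u^k\in C.$$
Then $k^{-1}\log f_{\alpha_i}^k(c_j^k)\to r_i+\gamma\delta_{ij}$. Thus $f_{\alpha_i}^k(c_j^k)/f_{\alpha_i}^k(c_i^k)\to0$ for $j\ne i$. For each $\kappa$, the elements $c_0^k,\dots,c_m^k$ are eventually $\kappa$-independent. Hence $b(C)\ge m+1$.

(ii) *Necessity.* If $b(C)\ge3$, use the configuration in (10) with $m=2$. Let $x,y,z,w$ be the points indexed by $(0,0),(k,k),(k,0),(0,k)$. Then (9) would give $3k-2\log4\le2k+2\delta$, which fails for large $k$.

*Sufficiency.* Choose $\kappa$ such that no three elements of $C$ are $\kappa$-independent, and put $\Delta=\log((\kappa+1)(2\kappa+1))$. We claim that, for $x,y,z\in\operatorname{cor}C$, each $u\in[x,y]$ is within $h$-distance $\Delta$ of $[x,z]\cup[y,z]$.

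We may assume that $u=x'+y'$, where $x',y'$ are positive multiples of $x,y$. Let $z'$ be the multiple of $z$ with $M(z'/u)=2\kappa$. Then $z'\not\le\kappa(x'+y')$. After interchanging $x$ and $y$ if necessary, we must therefore have $x'\le\kappa(y'+z')$. It follows that
$$u\le(\kappa+1)(y'+z'),\qquad y'+z'\le(2\kappa+1)u.$$
Since $y'+z'$ is a positive multiple of a point of $[y,z]$, the claim holds.

The passage to (9) is standard. Put $(x|y)_w=\frac12(h(x,w)+h(y,w)-h(x,y))$. By the claim and connectedness, some $u\in[x,y]$ is within $\Delta$ of both $[x,w]$ and $[y,w]$. Additivity along segments gives
$$h(w,u)+h(u,x)\le h(w,x)+2\Delta,\qquad h(w,u)+h(u,y)\le h(w,y)+2\Delta.$$
Adding, we get $h(w,u)\le(x|y)_w+2\Delta$. Choose $u'\in[x,z]\cup[y,z]$ within $\Delta$ of $u$. By the triangle inequality,
$$\min\{(x|z)_w,(y|z)_w\}\le h(w,u')\le(x|y)_w+3\Delta.$$
This is (9) with $\delta=3\Delta$. □

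**Remark 17.** In finite dimension, part (ii) is essentially a reformulation of Benoist's criterion for hyperbolicity through projective limits of the domain [14]. The logarithmic limit in part (i) is suggested by the relation between tropical rank and dimension due to Develin, Santos, and Sturmfels [15]. Flamm and Parreau [16] describe asymptotic cones of Hilbert geometries by non-Archimedean methods. The proofs above need no restriction on the dimension of $Y$.

Finite breadth also restricts the space $Y$ itself. Recall that a Banach space is superreflexive if and only if its ultrapower along a free ultrafilter on $\mathbb N$ is reflexive [17]. Recall also that the bidual of a complete order-unit space is an order-unit space, whose cone is the weak* closure of the original cone [9].

**Theorem 18.** *If $b(C)<\infty$, the completion of $Y$ in the order-unit norm is superreflexive.*

*Proof.* Choose $n$ and $\kappa$ such that

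(∗) among any $n$ positive elements, one is at most $\kappa$ times the sum of the others.

Let $Y_0$ be an ultrapower of $Y$ along a free ultrafilter on $\mathbb N$. It is also the ultrapower of the completion. It is a complete order-unit space, whose cone $C_0$ consists of the classes of bounded sequences in $C$. Property (∗) passes to $Y_0$, since one of the $n$ indices works on a set belonging to the ultrafilter.

Let $Y_{k+1}$ be the Banach bidual of $Y_k$, with cone $C_{k+1}$. We regard $Y_k$ as a subspace of $Y_{k+1}$, so that $C_{k+1}\cap Y_k=C_k$. Independence in $C_{k+1}$ is a weak* open condition, and $C_k$ is weak* dense in $C_{k+1}$. Hence every $Y_k$ satisfies (∗).

Suppose that $Y_0$ is not reflexive. We show by induction that, for each $k\ge1$, the cone $C_k$ has faces
$$E_1\subsetneq\dots\subsetneq E_k\quad\text{with}\quad E_1\not\subseteq Y_{k-1}.\tag{13}$$
For $k=1$, take $E_1=C_1$, which spans $Y_1\ne Y_0$.

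Assume (13), and choose $\xi\in E_1\setminus Y_{k-1}$. Let $\sigma:Y_k\to Y_{k+1}$ be the second adjoint of the inclusion $Y_{k-1}\to Y_k$. Let $\pi:Y_{k+1}\to Y_k$ be the adjoint of the canonical embedding $Y_{k-1}'\to Y_k'$, where primes denote Banach duals. Both maps are positive, and $\pi|_{Y_k}$ and $\pi\sigma$ are the identity.

We have $\sigma\xi\notin Y_k$. Otherwise, $\sigma\xi=\pi\sigma\xi=\xi$. But there is $g\in Y_k'$ that vanishes on $Y_{k-1}$ and not at $\xi$, and it satisfies $(\sigma\xi)(g)=0$.

The sets $\tilde E_i=C_{k+1}\cap\pi^{-1}(E_i)$ are faces of $C_{k+1}$. They increase strictly because $\tilde E_i\cap Y_k=E_i$. Both $\xi$ and $\sigma\xi$ lie in $\tilde E_1$. Since $C_{k+1}$ is closed and pointed, there is a largest $t\ge0$ such that $\zeta:=\sigma\xi-t\xi\in C_{k+1}$. The face
$$\tilde E_0=\{y\mid0\le y\le s\zeta\text{ for some }s>0\}$$
lies in $\tilde E_1$, and it omits $\xi$ by the maximality of $t$. It contains $\zeta\notin Y_k$. This proves (13) for $k+1$.

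By Proposition 13(i), $C_n$ contains $n$ $\kappa$-independent elements, contrary to (∗). Hence $Y_0$ is reflexive. □

Combining Theorem 9 and Corollary 10 with Theorems 16 and 18, we obtain the following result.

**Corollary 19.** *Under the assumptions of Section 2:*

*(i) Every admissible problem with $m$ inequality constraints has an ε-Henig saddle point if and only if Hilbert's metric on $\operatorname{cor}C$ has large-scale rank at least $m$.*

*(ii) Some admissible problem with two inequality constraints has no ε-Henig saddle point if and only if this metric is Gromov hyperbolic.*

*(iii) If the completion of $Y$ in the order-unit norm is not superreflexive, every admissible problem has an ε-Henig saddle point, whatever the constraint cone $D$.*

For a closed normal cone with nonempty interior in a Banach space, the order-unit norm is equivalent to the given norm. Thus (iii) applies to every such cone with a base in $c_0$, $\ell_1$, $C[0,1]$, or any other nonsuperreflexive Banach space.

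## 6. Conclusions

For admissible problems and interior ε, the number of inequality constraints for which ε-Henig saddle points always exist is exactly $b(C)-1$. This number is the large-scale rank of the Hilbert geometry of $C$. It also decides whether the primal and dual problems of Theorem 12 always share an approximate efficient value. It can be finite only if the order-unit completion of $Y$ is superreflexive. We have not determined whether every superreflexive Banach space carries a closed normal cone with nonempty interior and finite breadth.
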